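# Two datasets are not always enough: Limits of the method of double moments without a bandlimit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of double moments of Kileel, Mickelin, Singer and Xu recovers a molecule from low-order moments of two cryo-EM datasets, one with uniform and one with generic unknown viewing directions. Its uniqueness theorem requires an exact angular bandlimit. We study how far the theorem extends without one. Our structures are supported in a ball, "almost every" refers to independent Gaussian Zernike coefficients, and viewing distributions are invariant under in-plane rotations and reflections. We prove that almost every structure is still determined, up to rotation and reflection, if the second distribution is generic and is known to have a density. Two constructions show that the density assumption cannot be dropped. First, for any fixed finite set of directions, almost every structure shares its Kam autocorrelation and its clean projections in those directions with uncountably many non-congruent structures. Second, for almost every structure and every $s>0$, uniqueness fails for some generic distribution in the Sobolev space $H^{-s}$, even if that distribution is known. The positive result is therefore sharp on the Sobolev scale.

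## 1 Introduction

Single-particle cryo-electron microscopy (cryo-EM) seeks a 3-D structure from noisy projections taken in unknown directions. When the directions are uniform, the second moment of the images determines each spherical harmonic degree of the structure up to an orthogonal matrix [2]. Kileel, Mickelin, Singer and Xu [1] showed that the second moment of another dataset, with a generic unknown viewing distribution, determines the missing matrices.

Their theorem assumes that the spherical harmonic expansion stops at a finite degree $L$. They regard this as an idealization and treat higher degrees as approximation error. However, the assumption is essential to the proof, which separates the degrees using linear independence of finitely many radial functions. A molecule has infinitely many radial functions, and those of high degree can imitate those of low degree.

We show that the limit $L\to\infty$ depends on a property that plays no role at finite $L$: the regularity of the viewing distribution. Among distributions with a density, generic uniqueness persists for almost every structure. For generic singular distributions it can fail, although every truncation of the same structure to a bandlimit $L\ge3$ is uniquely determined.

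Section 2 sets up the problem. Section 3 proves the uniqueness theorem, Sections 4 and 5 give the two counterexamples, and Section 6 concludes. Auxiliary results are proved in the appendices.

### 1.1 Notation

Let $\sigma$ be the uniform probability measure on $S^2$. We write $\|\cdot\|$ for the norm of $L^2(\sigma)$ and $\|\cdot\|_F$ for the Frobenius norm. Let $\mathcal H_\ell$ be the space of real spherical harmonics of degree $\ell$, let $\Pi_\ell$ be the projection onto it, and put $f_\ell=\Pi_\ell f$. Set
$$\mathcal P_L=\bigoplus_{\ell\le L}\mathcal H_\ell,\qquad \mathcal P=\bigcup_L\mathcal P_L,\qquad V_b=\mathcal H_b\oplus\mathcal H_{b-2}\oplus\cdots .$$
The Sobolev norm is $\|\mu\|_{-s}^2=\sum_\ell(1+\ell)^{-2s}\|\mu_\ell\|^2$.

Let $\mathcal G$ be the group of maps $O=\bigoplus_\ell O_\ell$ with $O_\ell$ orthogonal on $\mathcal H_\ell$ and $O_0=1$. It contains $\mathsf O(3)$, acting by $Sf=f\circ S^{-1}$. Positive constants $c,C$ may change from line to line, but never depend on a degree that tends to infinity. We use standard concentration and net bounds for Gaussian and spherical vectors [16].

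### 1.2 Image formation model

A *structure* is a real $L^2$ function $\Phi$ supported in the unit ball of $\mathbb R^3$. Two structures are *congruent* if they differ by an element of $\mathsf O(3)$.

A *viewing distribution* is a probability measure $\rho$ on $S^2$ that is invariant under $u\mapsto-u$. It defines a law on $\mathsf{SO}(3)$, also denoted $\rho$, under which $Re_3\sim\rho$ and the in-plane angle is uniform. As in [1], the harmonic coefficients of odd degree vanish, which expresses invariance under image reflections. We allow measures without a density.

Put $\theta_\varphi=(\cos\varphi,\sin\varphi,0)$. By the Fourier slice theorem, the debiased population moments of the images are
$$m_1[\Phi,\rho]=\int\widehat\Phi(rR\theta_\varphi)\,d\rho(R),\qquad m_2[\Phi,\rho]=\int\widehat\Phi(rR\theta_\varphi)\,\overline{\widehat\Phi(r'R\theta_{\varphi'})}\,d\rho(R).$$
The *double moments* are
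$$\mathcal M(\Phi,\rho)=\big(m_1[\Phi,\sigma],\ m_2[\Phi,\sigma],\ m_2[\Phi,\rho]\big).$$

### 1.3 Existing results

**Finite-dimensional models.** The closest work is [1, Theorem 4.1]. It shows that $\mathcal M(\Phi,\rho)$ determines $\Phi$ up to congruence if $\Phi$ has bandlimit $L\ge3$, its radial functions are linearly independent, and $\rho$ is Zariski-generic. The case $L=3$ is checked there in floating-point arithmetic. Earlier, Levin et al. [3] stated, for a finite expansion and under technical conditions, that Kam's autocorrelation and two clean projections determine the structure.

Other guarantees cover a single non-uniform dataset [4], non-uniform rotations without projection [5], and third moments [6]. All of these assume a bandlimit. The second-moment theorem of [7] instead assumes a finite sum of point masses or Gaussians.

**Infinite-dimensional models.** Uniqueness for compactly supported structures is known when the noiseless images themselves are given; see, for example, [8]. We know of no such result for second moments. It is classical that finitely many projections alone do not determine a compactly supported function [9]. The examples in Section 4 must also satisfy the infinitely many quadratic constraints imposed by Kam's autocorrelation.

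**Techniques.** Zernike expansions were used for Kam's correlations in [11]. Our uniqueness proof uses the link between absolute continuity and closability of quadratic forms [12]. Section 5 combines a Riesz-type product [15] with the concentration method for almost Euclidean sections [14].

### 1.4 Contributions

"Almost every" and "generic" are defined in Sections 2.1 and 2.3.

- For almost every structure, the double moments identify both the structure and the distribution, for all generic distributions with a density at once. Competing distributions are also required to have a density (Theorem 3.1).
- For almost every structure, Kam's autocorrelation and clean projections in finitely many fixed directions leave uncountably many solutions (Theorem 4.1). Thus the guarantee of [3] fails without a bandlimit, however many projections are used.
- For almost every structure and every $s>0$, uniqueness fails for a generic distribution in $H^{-s}$ that depends on the structure (Theorem 5.1).

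We also prove the algebraic step of [1] by hand (Proposition 2.2), so none of our results relies on computer verification.

## 2 Preliminaries

### 2.1 Basis representation of structure

Use the Fourier kernel $e^{-i\xi\cdot x}$. The expansion in orthonormal 3-D Zernike polynomials gives [10, Eqs. (9), (10), (34)]
$$\widehat\Phi(r\theta)=\sum_{b\ge0}\kappa_b(r)\,\Phi_b(\theta),\qquad \Phi_b\in V_b,\qquad \kappa_b(r)=c\,(-i)^b\sqrt{2b+3}\,\frac{j_{b+1}(r)}{r},\tag{2.1}$$
where $j_{b+1}$ is a spherical Bessel function. The map $\Phi\mapsto(\Phi_b)$ is an isometry onto the Hilbert sum of the $V_b$. The series converges absolutely and locally uniformly for complex $r$, and $\kappa_b$ vanishes to order exactly $b$ at $0$. For $O\in\mathcal G$, let $O\Phi$ be the structure with coefficients $O\Phi_b$.

Let $z_b$ be independent standard Gaussian vectors in $V_b$, and write $z_{b,\ell}=\Pi_\ell z_b$. A statement holds for *almost every structure* if, with probability one, it holds for all structures of the form
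$$\Phi_b=\lambda_bz_b,\qquad\lambda_b\in\mathbb R\setminus\{0\}.$$
Any positive square-summable sequence $(\|\Phi_b\|)$ can thus be prescribed. If $\Phi_0$ is large and positive and this sequence decays rapidly, then all the $O\Phi$ are smooth and positive on the ball.

Almost surely,
$$\text{for each }L,\text{ the projections of the }z_b\text{ onto }\mathcal P_L\text{ span }\mathcal P_L.\tag{2.2}$$
By (2.1), this says that the radial functions of $\Phi$ are linearly independent. It implies that $O\Phi$ and $O'\Phi$ are congruent only if $O=SO'$ for some $S\in\mathsf O(3)$.

### 2.2 Analytic expressions for moments

For $f,g\in\mathcal P$ and $u=Re_3$, define
$$c_nf(R)=\frac1{2\pi}\int_0^{2\pi}f(R\theta_\varphi)e^{-in\varphi}d\varphi,\qquad [f,g]_n(u)=\operatorname{Re}\big(c_nf(R)\,\overline{c_ng(R)}\big),$$
and put $q_n^\rho(f,g)=\int[f,g]_n\,d\rho$. Since $q_{-n}^\rho=q_n^\rho$, it suffices to consider $n\ge0$. The map $c_n$ vanishes on $\mathcal H_\ell$ unless $\ell\ge n$ and $\ell\equiv n\pmod 2$.

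Under $\sigma$, the mean of $f(Rx)g(Ry)$ is $\sum_\ell\langle f_\ell,g_\ell\rangle P_\ell(x\cdot y)$, where $P_\ell$ is the Legendre polynomial. Put $\beta_k=4^{-k}\binom{2k}k$. The Fourier series of $P_\ell(\cos\varphi)$ gives
$$q_n^\sigma(f,g)=\sum_{\ell\ge n,\ \ell\equiv n}\nu_{\ell,n}\langle f_\ell,g_\ell\rangle,\qquad \nu_{\ell,n}=\beta_{(\ell-n)/2}\,\beta_{(\ell+n)/2}.\tag{2.3}$$
In particular, $q_n^\sigma$ is $\mathcal G$-invariant. For fixed $n$ we have $\nu_{\ell,n}\asymp(1+\ell)^{-1}$. By rotation invariance, a standard Gaussian $g\in\mathcal H_\ell$, with $\ell$ as in (2.3), satisfies
$$\mathbb E|c_ng(R)|^2=(2\ell+1)\nu_{\ell,n}\quad\text{for every }R.\tag{2.4}$$

Now let $f\in\mathcal H_\ell$ and $g\in\mathcal H_{\ell'}$, with $\ell,\ell'\ge n$ and $\ell\equiv\ell'\equiv n$. By the product formula for Wigner matrices (cf. [1, Section 2.3]), $[f,g]_n$ has components only in even degrees $p\in[|\ell-\ell'|,\ell+\ell']$, and
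$$\Pi_p[f,g]_n=\pm\sqrt{\nu_{\ell,n}\nu_{\ell',n}}\ \frac{C(\ell,n;\ell',-n\,|\,p,0)}{C(\ell,0;\ell',0\,|\,p,0)}\ \Pi_p(fg).\tag{2.5}$$
Here $C(\cdots)$ are Clebsch–Gordan coefficients, and the sign does not depend on $p$.

For $p=\ell+\ell'$ the ratio is nonzero. Also $\Pi_{\ell+\ell'}(fg)\ne0$ for $f,g\neq0$, because the irreducible polynomial $|x|^2$ divides no nonzero harmonic polynomial. Hence $[f,g]_n$ has degree exactly $\ell+\ell'$. By irreducibility of $\mathcal H_{\ell+\ell'}$, these top components span it.

**Lemma 2.1.** *We have $\mathcal M(\Phi',\rho')=\mathcal M(\Phi,\rho)$ if and only if $\Phi'=O\Phi$ for some $O\in\mathcal G$ satisfying*
$$q_n^{\rho'}(O\Phi_a,O\Phi_b)=q_n^\rho(\Phi_a,\Phi_b)\quad\text{for all }a,b,n.$$

### 2.3 Generic distributions and problem statement

The algebraic core of the bandlimited theorem can be stated as follows.

**Proposition 2.2.** *There are nonzero polynomials $F_3,F_4,\dots$, each in finitely many of the components $\rho_2,\rho_4,\dots$, with the following properties. Call $\rho$ **generic** if none of them vanishes at $\rho$.*

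*(a) Let $\rho$ be generic, $\rho'$ any viewing distribution, $O\in\mathcal G$ and $L\ge3$. Suppose that*
$$q_n^{\rho'}(Of,Og)=q_n^\rho(f,g)\quad\text{for all }n\text{ and all }f,g\in\mathcal P_L.\tag{2.6}$$
*Let $S\in\mathsf O(3)$ induce $O_1$. Then $O=S$ on $\mathcal P_L$, and $\rho'=S_*\rho$ in degrees at most $2L$.*

*(b) For $J\ge15$, the distribution $\frac12\sum_{j\le J}w_j(\delta_{u_j}+\delta_{-u_j})$ is generic for almost all directions and weights.*

By Lemma 2.1, (2.2) and part (a), almost every structure has the following property. For every generic $\rho$, singular or not, each truncation to degrees $\ell\le L$ with $L\ge3$ is determined up to congruence by its own double moments.

**Problem 2.3.** For which generic $\rho$ is the untruncated structure determined by its double moments?

## 3 Uniqueness Theorem

**Theorem 3.1.** *The following holds for almost every structure $\Phi$. Let $\rho$ and $\rho'$ be viewing distributions with densities in $L^1(\sigma)$, with $\rho$ generic, and let $\Phi'$ be any structure. If $\mathcal M(\Phi',\rho')=\mathcal M(\Phi,\rho)$, then $\Phi'=S\Phi$ and $\rho'=S_*\rho$ for some $S\in\mathsf O(3)$.*

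The exceptional set does not depend on $\rho$, and the densities may be unbounded or vanish on open sets.

Lemma 2.1 supplies the identity (2.6) only on $Z=\operatorname{span}\{z_b\}$. This space is thin: up to degree $B$ it has $B+1$ generators, while $\dim\mathcal P_B=(B+1)^2$. The next lemma lets us pass from $Z$ to $\mathcal P$.

**Lemma 3.2.** *Almost surely, for every $n$ and every $v\in\mathcal P$, there are $\zeta_k\in Z$ with*
$$q_n^\sigma(\zeta_k-v,\zeta_k-v)\to0\qquad\text{and}\qquad\sup_k\|c_n\zeta_k\|_\infty<\infty.$$

*Proof of Theorem 3.1.* By Lemma 2.1, $\Phi'=O\Phi$ and
$$\|c_nO\zeta\|_{L^2(\rho')}=\|c_n\zeta\|_{L^2(\rho)}\quad\text{for all }\zeta\in Z.\tag{3.1}$$
Fix $n$ and $v$, and take $\zeta_k$ from Lemma 3.2. The functions $c_n\zeta_k$ are uniformly bounded and converge to $c_nv$ in Haar measure. Since $\rho$ has a density, they converge to $c_nv$ in $L^2(\rho)$.

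By (3.1), the sequence $c_nO\zeta_k$ is Cauchy in $L^2(\rho')$. By $\mathcal G$-invariance of $q_n^\sigma$, it converges to $c_nOv$ in Haar measure. Since $\rho'$ has a density, its limit in $L^2(\rho')$ is also $c_nOv$.

Thus (3.1) holds for all $v\in\mathcal P$. Polarization gives (2.6) for every $L$, and Proposition 2.2(a) finishes the proof. ∎

## 4 Non-uniqueness for Finitely Many Views

We now consider the extreme case of preferred orientation, in which the second dataset contains finitely many views.

**Theorem 4.1.** *Fix $u_1,\dots,u_J\in S^2$. For almost every structure $\Phi$, there are uncountably many pairwise non-congruent structures $O\Phi$, $O\in\mathcal G$, whose projections along $u_1,\dots,u_J$ equal those of $\Phi$. In particular, $\mathcal M(O\Phi,\rho)=\mathcal M(\Phi,\rho)$ for every $\rho$ supported on $\{\pm u_j\}$.*

By Proposition 2.2(b), the theorem applies to generic distributions. The second dataset has the same law for all these structures, so its higher moments do not help either.

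Adding a direction if necessary, assume that $J$ is even. In this section and Appendix C, the degrees $a,b,\ell$ are even, and $O$ is the identity in odd degrees. Let $K_b\subset V_b$ consist of the functions that vanish on all the great circles $u_j^\perp$. By (2.1), we need
$$Oz_b-z_b\in K_b\quad\text{for every }b.\tag{4.1}$$

We start with a rotation in one degree and restore (4.1) for each $b$ in turn, using small rotations in degrees close to $b$. Each repair creates errors at later steps. Three lemmas keep these errors under control. Put
$$I_b=\{\ell:(1-\eta)b<\ell\le b\},\qquad E_{b,\ell}=\operatorname{span}\{z_{a,\ell}:\ell\le a\le b\}.$$

**Lemma 4.2.** *There is $\eta\in(0,1/4]$, depending only on the directions, such that the following holds for large $b$ with probability at least $1-e^{-cb}$. Every $y\in V_b$ is equal modulo $K_b$ to some $h\in\bigoplus_{\ell\in I_b}(\mathcal H_\ell\ominus E_{b,\ell})$ with $\|h\|\le C\|y\|$.*

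**Lemma 4.3.** *For large $b$ and any deterministic block-diagonal operator $X=\bigoplus X_\ell$ on $V_b$,*
$$\mathbb E\operatorname{dist}(Xz_b,K_b)^2\le Cb^{-1/6}\|X\|_F^2+\sum_{\ell>b-b^{3/4}}\|X_\ell\|_F^2.$$

**Lemma 4.4.** *Let $\xi_1,\dots,\xi_k$ be orthonormal, let $\alpha_i\perp\xi_1,\dots,\xi_i$, and suppose $\sum\|\alpha_i\|^2\le1$. Then the rotations $\Gamma_i=\exp(\alpha_i\xi_i^{\mathsf T}-\xi_i\alpha_i^{\mathsf T})$ satisfy $\|\Gamma_1\cdots\Gamma_k-I\|_F^2\le C\sum\|\alpha_i\|^2$, with $C$ absolute.*

*Proof of Theorem 4.1.* Fix a large even $\ell_0$ and an angle $t\in[0,1]$. Using only $(z_a)_{a\le2\ell_0}$, choose a plane in $\mathcal H_{\ell_0}\ominus E_{2\ell_0,\ell_0}$. Initialize $O$ as the rotation by $t$ in this plane. Then (4.1) holds for $b\le2\ell_0$.

**The updates.** Let $b>2\ell_0$ and $\ell\in I_b$. Write the component of $z_{b,\ell}$ orthogonal to $E_{b-2,\ell}$ as $d_{b,\ell}\xi_{b,\ell}$, with $d_{b,\ell}>0$ and $\|\xi_{b,\ell}\|=1$. Then $d_{b,\ell}^2$ is chi-squared with at least $11b/8$ degrees of freedom. So with probability at least $1-e^{-cb}$,
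$$\sqrt b\le d_{b,\ell}\le\|z_{b,\ell}\|\le2\sqrt b\quad\text{for all }\ell\in I_b.\tag{4.2}$$
For $\alpha=(\alpha_\ell)\in\bigoplus_{\ell\in I_b}(\mathcal H_\ell\ominus E_{b,\ell})$, put
$$A_b(\alpha)=\bigoplus_{\ell\in I_b}\big(\alpha_\ell\xi_{b,\ell}^{\mathsf T}-\xi_{b,\ell}\alpha_\ell^{\mathsf T}\big).$$
Then $A_b(\alpha)z_a=0$ for $a<b$, and $A_b(\alpha)z_b=\sum_\ell d_{b,\ell}\alpha_\ell$.

Step $b$ replaces $O$ by $Oe^{A_b(\alpha^{(b)})}$. This preserves the earlier instances of (4.1) and leaves $O_{\ell_0}$ unchanged. We show inductively that $\alpha^{(b)}$ can be chosen, as a function of $t$ and $(z_a)_{a\le b}$, so that (4.1) holds at $b$ and
$$\|\alpha^{(b)}\|^2\le C_1b^{-11/10}.\tag{4.3}$$
The constant $C_1$ will depend only on Lemma 4.2.

**The error.** Suppose all steps before $b$ have succeeded. Applying Lemma 4.4 in each degree and using (4.3) gives
$$\sum_{\ell\ne\ell_0}\|O_\ell-I\|_F^2\le C\ell_0^{-1/10},\qquad \sum_{\ell>b-b^{3/4}}\|O_\ell-I\|_F^2\le Cb^{3/4-11/10}.\tag{4.4}$$
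The second bound holds because degree $\ell$ changes only at steps $a\ge\ell$. Also $\|O_{\ell_0}-I\|_F^2\le8$.

The current $O$ is independent of $z_b$. By Lemma 4.3, the error $r_b=\operatorname{dist}((O-I)z_b,K_b)$ has conditional second moment at most $Cb^{-1/6}$. Conditionally, it is the norm of a centered Gaussian vector. Hence $r_b\le b^{-1/20}$ except with probability $2\exp(-cb^{1/15})$.

**The repair.** Assume this bound, (4.2), and the conclusion of Lemma 4.2. Denote classes in $V_b/K_b$ by brackets. The map $\alpha\mapsto[A_b(\alpha)z_b]$ has a linear right inverse $T$ with $\|T\|\le C/\sqrt b$. For $\alpha=Ty$, condition (4.1) for the updated $O$ reads
$$y=-[(O-I)z_b]-[N(Ty)],\tag{4.5}$$
where
$$N(\alpha)=(O-I)A_b(\alpha)z_b+O\big(e^{A_b(\alpha)}-I-A_b(\alpha)\big)z_b.$$

Fix a small $\delta>0$. For large $\ell_0$, (4.4) gives $\|O_\ell-I\|_F\le\delta$ for $\ell\in I_b$. By (4.2), $\|Xz_b\|\le2\sqrt b\,\|X\|_F$ for every block-diagonal $X$ supported on $I_b$. Therefore $N$ is $C\delta\sqrt b$-Lipschitz on $\{\|\alpha\|\le\delta\}$, and $N(0)=0$.

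For small $\delta$ and large $\ell_0$, the right side of (4.5) is thus a $\frac12$-contraction of the ball $\|y\|\le2r_b$ into itself. Its fixed point gives $\|\alpha^{(b)}\|\le 2\|T\|r_b\le Cb^{-11/20}$, which is (4.3).

**Conclusion.** The failure probabilities sum to some $\varepsilon(\ell_0)$, independent of $t$, that tends to $0$ as $\ell_0\to\infty$. Each degree is updated finitely often. So when all steps succeed, we obtain a limit $O^t\in\mathcal G$ satisfying (4.1).

By Fubini's theorem, with probability at least $1-2\varepsilon(\ell_0)$ the successful $t$ have Lebesgue measure at least $1/2$. If $O^t=SO^{t'}$ with $S\in\mathsf O(3)$, then degree $1$ forces $S=I$, and degree $\ell_0$ forces $t=t'$. By (2.2), the structures $O^t\Phi$ are pairwise non-congruent. Letting $\ell_0\to\infty$ proves the theorem. ∎

## 5 Sharpness of the Regularity Assumption

Finitely supported distributions are very singular. We next show that an arbitrarily small loss of Sobolev regularity already breaks Theorem 3.1.

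Let $v=\sqrt3\,x_3\in\mathcal H_1$, and let $O^-=I-2vv^{\mathsf T}\in\mathcal G$. Passing from $\Phi$ to $O^-\Phi$ changes the sign of one radial function, that of $Y_1^0$. Since $\mathsf O(3)$ acts faithfully on $\mathcal H_3$, we have $O^-\notin\mathsf O(3)$. So under (2.2) the two structures are not congruent.

**Theorem 5.1.** *For almost every structure $\Phi$ and every $s>0$, there is a generic viewing distribution $\rho\in H^{-s}$, depending on $\Phi$, such that $\Phi$ and $O^-\Phi$ have the same first and second moments under both $\sigma$ and $\rho$.*

Consequently, Theorem 3.1 with $L^1$ replaced by $H^s$ is true if and only if $s\ge0$.

For odd $b$, put
$$y_b=z_b-\langle z_b,v\rangle v,\qquad G_b=[v,y_b]_1 .$$
By Section 2.2, $G_b$ is an even polynomial with mean zero, and almost surely it has degree exactly $b+1$. For even $p$, let
$$\Lambda_p=\{h\in\mathcal H_2\oplus\mathcal H_4\oplus\dots\oplus\mathcal H_p:\ \langle h,G_b\rangle=0\text{ for all odd }b<p\}.$$

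**Lemma 5.2.** *Let $B$ be a large power of two. Fix a positive probability density $\mu\le2B^{1/8}$ with $\int|c_1v|^2\mu\,d\sigma\ge\frac12\int|c_1v|^2d\sigma$, and a subspace $K\subset\mathcal P$ with $\dim K\le3B$. With probability at least $1-e^{-B}$,*
$$\Big\|\sum_{B<b<2B,\ b\text{ odd}}t_bG_b+g\Big\|_{L^1(\mu)}\ge c_0\sqrt B\,\|t\|_2\quad\text{for all }t\text{ and all }g\in K,$$
*where $c_0>0$ is absolute.*

**Lemma 5.3.** *A fixed nonzero polynomial on $\mathcal H_2\oplus\mathcal H_4\oplus\dots\oplus\mathcal H_p$ almost surely does not vanish identically on $\Lambda_p$.*

*Proof of Theorem 5.1.* We have $c_nv=0$ for $n\neq\pm1$. Thus $O^-$ affects only $q_1^\rho$, where it changes the sign of the cross terms between $v$ and the $y_b$. All four moments therefore agree if
$$\int G_b\,d\rho=0\quad\text{for all odd }b.\tag{5.1}$$
It suffices to treat each rational $s\in(0,1/2]$. Let $\mathcal C$ be the set of viewing distributions in $H^{-s}$ that satisfy (5.1). It is closed and convex, and it contains $\sigma$. We first construct elements of $\mathcal C$ with prescribed low-degree components, and then find a generic one.

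**Initialization.** Fix $p$ and some $h\in\Lambda_p$ depending measurably on $(z_b)_{b<p}$. Take $k_0$ large, with $2^{k_0/2}\ge p$. Since $\deg G_b=b+1$, we can successively add to $h$ terms of degrees $p+2,p+4,\dots,2^{k_0}$ to obtain $\tilde h$ orthogonal to all $G_b$ with $b<2^{k_0}$. Put $\mu^{(k_0)}=1+\delta\tilde h$, where $\delta>0$ and $\|\delta\tilde h\|_\infty\le2^{-k_0}$.

**Iteration.** Put $\gamma=2^{s/4}-1<1$. We construct even densities $\mu^{(k)}$ that depend only on $(z_b)_{b<2^k}$ and are orthogonal to $G_b$ for $b<2^k$. Writing $B=2^k$, they will satisfy
$$\mu^{(k+1)}=\mu^{(k)}(1+\psi_k),\qquad\|\psi_k\|_\infty\le\gamma,\qquad\mu^{(k)}\psi_k\perp\mathcal P_{\lfloor\sqrt B\rfloor}.\tag{5.2}$$
These conditions imply $0<\mu^{(k)}\le2B^{s/4}$ and $\|\mu^{(k)}\psi_k\|_{-s}\le2B^{-s/4}$. Therefore
$$\|\mu^{(k)}-1\|_{-1/2}\le\|\mu^{(k)}-1\|_{-s}\le\varepsilon:=2^{-k_0}+2\sum_{j\ge k_0}2^{-js/4}.$$
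They also keep the components of degree at most $p$ fixed. Since $|c_1v|^2$ has degree $2$, each $\mu^{(k)}$ satisfies the hypotheses of Lemma 5.2.

Suppose $\mu=\mu^{(k)}$ has been constructed, and condition on $(z_b)_{b<B}$. For odd $b\in(B,2B)$, the errors $r_b=\int G_b(\mu-1)\,d\sigma$ are independent centered Gaussians. For $y\in\mathcal H_\ell$, the function $[v,y]_1$ lies in $\mathcal H_{\ell-1}\oplus\mathcal H_{\ell+1}$ and has norm at most $C\ell^{-1/2}\|y\|$, by (2.3) and (2.5). Hence
$$\operatorname{Var}r_b\le C\|\mu-1\|_{-1/2}^2\le C\varepsilon^2,$$
and $\|r\|_2\le C\varepsilon\sqrt B$ except with probability $e^{-cB}$.

Apply Lemma 5.2 with $K=\mathcal P_{\lfloor\sqrt B\rfloor}+\operatorname{span}\{G_b:b<B\}$. The functional
$$\sum t_bG_b+g\longmapsto-\sum t_br_b$$
is then well defined on a subspace of $L^1(\mu)$. Its norm is at most $C\varepsilon/c_0$, which is below $\gamma$ for large $k_0$. By the Hahn–Banach theorem, it is represented by a function $\psi_k$ with $\|\psi_k\|_\infty\le\gamma$. Among such functions choose the one of least $L^2(\mu)$ norm, which is even and depends measurably on the data. Then (5.2) holds, and $\mu^{(k+1)}\perp G_b$ for all odd $b<2B$.

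With probability tending to $1$ as $k_0\to\infty$, every step succeeds. The densities then converge in $H^{-s}$ to an element of $\mathcal C$ whose components in degrees $2,\dots,p$ equal $\delta h$. So almost surely such an element exists for some $\delta>0$.

**Genericity.** Apply this to a basis of $\Lambda_p$. Almost surely, the projection of $\mathcal C$ to degrees $2,\dots,p$ is a convex subset of $\Lambda_p$ that contains $0$ and spans $\Lambda_p$. It therefore has nonempty interior in $\Lambda_p$. By Lemma 5.3, each $F_L$ is nonzero somewhere on $\mathcal C$.

Restricting $F_L$ to line segments shows that $\{F_L\ne0\}$ is dense in $\mathcal C$, and it is also open. By Baire's theorem, some $\rho\in\mathcal C$ is generic. ∎

**Remark 5.4.** In Theorem 3.1, "almost every" cannot be replaced by the linear independence hypothesis of [1], even for smooth densities. Draw the coefficients of $\rho$ independently from rapidly shrinking intervals. Almost surely $\rho$ is smooth, positive and generic, and $q_1^\rho(v,\cdot)$ is nonzero on every odd $\mathcal H_\ell$. For odd $b$, now draw $z_b$ as a standard Gaussian on the subspace $\{q_1^\rho(v,y_b)=0\}$. For $b>L$, this subspace projects onto the odd part of $\mathcal P_L$, so (2.2) still holds. But (5.1) holds too, so uniqueness fails.

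## 6 Conclusion

For almost every structure, the bandlimit in the uniqueness theorem of [1] can be removed if the generic viewing distribution is known to have a density. The statement becomes false in every Sobolev space of negative order. It also fails for each fixed distribution with finitely many views.

Our results concern exact population moments and give no stability estimate. Two questions remain open. One is the case of a fixed singular distribution with infinite support, such as a distribution on a curve. The other is whether a singular competitor can reproduce the moments generated by a generic density.

## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

By (2.1) and the symmetries of $\rho$,
$$m_2[\Phi,\rho]=\sum_{a,b}\kappa_a(r)\overline{\kappa_b(r')}\sum_{n\in\mathbb Z}e^{in(\varphi-\varphi')}q_n^\rho(\Phi_a,\Phi_b).$$
The $\kappa_b$ have distinct orders of vanishing. So knowing $m_2[\Phi,\rho]$ is equivalent to knowing all the $q_n^\rho(\Phi_a,\Phi_b)$.

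For $\rho=\sigma$, the inner sum equals $\sum_\ell\langle\Pi_\ell\Phi_a,\Pi_\ell\Phi_b\rangle P_\ell(\cos(\varphi-\varphi'))$. It therefore encodes the Gram matrix of $(\Pi_\ell\Phi_b)_b$ for each $\ell$. This determines these vectors exactly up to an orthogonal map $O_\ell$. Finally, $m_1[\Phi,\sigma]=\sum_b\kappa_b\Pi_0\Phi_b$ determines degree $0$. ∎

### A.2 Proof of Proposition 2.2

We follow the induction on the degree used in [1], with different arguments for the base case and the rank condition. Composing with $S^{-1}$, assume $O_1=I$. By the *block* $(\ell,\ell')$ we mean (2.6) restricted to $\mathcal H_\ell\times\mathcal H_{\ell'}$.

If $O=I$ on $\mathcal P_k$, the blocks $(1,1),\dots,(k,k)$ successively give $\rho'_p=\rho_p$ for $p\le2k$, by the remarks after (2.5). In particular $\rho_2'=\rho_2$, and it remains to prove $O_\ell=I$ for $2\le\ell\le L$.

Up to a nonzero factor in each row, the coefficients in (2.5) are:

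| $(\ell,\ell',n)$ | $p=0$ | $p=2$ | $p=4$ | $p=6$ |
|---|---|---|---|---|
| $(2,2,0)$ | $1$ | $1$ | $1$ | |
| $(2,2,2)$ | $1$ | $-1$ | $1/6$ | |
| $(3,1,1)$ | | $4$ | $-3$ | |
| $(3,3,1)$ | $1$ | $3/4$ | $1/6$ | $-3/4$ |
| $(3,3,3)$ | $1$ | $-5/4$ | $1/2$ | $-1/20$ |

**Degree 2.** Block $(2,0)$ gives $O_2\rho_2=\rho_2$. Block $(2,2)$ gives
$$\int\rho'_p\,(O_2f)(O_2g)\,d\sigma=\int\rho_p\,fg\,d\sigma\qquad(p=2,4;\ f,g\in\mathcal H_2).\tag{A.1}$$
Choose axes in which $\rho_2=\sum a_ix_i^2$ with $\sum a_i=0$, and assume the $a_i$ are distinct. Put $A=\operatorname{diag}(a_i)$ and identify $\mathcal H_2$ with traceless symmetric matrices. The operator $f\mapsto\Pi_2(\rho_2f)$ is a nonzero multiple of
$$W\mapsto AW+WA-\tfrac23\operatorname{tr}(AW)I.$$
Its eigenvalues are $a_i+a_j$ on $x_ix_j$, and $\pm(\frac23\sum a_i^2)^{1/2}$ on the diagonal matrices. These five numbers are distinct, and $A$ is not an eigenvector.

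Since $O_2$ commutes with this operator and fixes $A$, it fixes the diagonal matrices and multiplies each $x_ix_j$ by a sign $\epsilon_{ij}$. The products $(x_1x_2)(x_1x_3)$ and $(x_1^2-\frac13)(x_2x_3)$ have the same component of degree $4$. So if $\int\rho_4x_1^2x_2x_3\,d\sigma\ne0$, then (A.1) forces $\epsilon_{12}\epsilon_{13}=\epsilon_{23}$. Hence $O_2$ is induced by $D=\operatorname{diag}(1,\epsilon_{12},\epsilon_{13})$, and $\rho_4'=D\rho_4$.

Define $X:\mathcal H_1\to\mathcal H_3$ by $Xf=\Pi_3((4\rho_2-3\rho_4)f)$. Block $(3,1)$ gives $O_3X=DXD$, so $X^{\mathsf T}X$ commutes with $D$.

The off-diagonal entries of $X^{\mathsf T}X$ are nonzero polynomials in $\rho_4$. Indeed, at the zonal harmonic about $(1,1,1)$, the part of $X^{\mathsf T}X$ quadratic in $\rho_4$ has eigenvalues in the ratio $16:6:6$, with the first along that axis. Thus for almost all $(\rho_2,\rho_4)$ we get $D=I$. Then $O_2=I$, $\rho_4'=\rho_4$ and $O_3X=X$.

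**Degree 3.** Subtracting $15$ times the last row of the table from the preceding row eliminates $p=6$. Hence $O_3$ commutes with the operator
$$Yf=\Pi_3\big((117\rho_2-44\rho_4)f\big)\quad\text{on }\mathcal H_3.$$
It follows that $O_3=I$ whenever the ranges of $X,YX,\dots,Y^6X$ span $\mathcal H_3$. This is a polynomial rank condition, so one complex example shows that it holds almost everywhere.

Put $w=x_1+ix_2$, and take $\rho_2=x_3\bar w$ and $\rho_4=w^4$. Use the basis
$$h_3=w^3,\quad h_2=x_3w^2,\quad h_1=(5x_3^2-1)w,\quad h_0=5x_3^3-3x_3,\quad h_{-m}=\overline{h_m}.$$
Integration in $x_3$ gives
$$Xw=-\tfrac45h_0,\quad Xx_3=\tfrac45h_{-1},\quad X\bar w=4h_{-2}-\tfrac83h_3,\quad Yh_{-1}=78h_{-2}+\tfrac{64}3h_3.$$
So the span contains $h_0,h_{-1},h_{-2},h_3$. Moreover, $Yh_3=78h_2$, the vector $Yh_2$ is a nonzero multiple of $h_1$, and $Yh_{-2}\in13h_{-3}+\mathbb Ch_2$. The span is therefore everything.

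The pairs $(\rho_2,\rho_4)$ excluded so far form a semialgebraic null set. Let $F_3$ be a nonzero polynomial that vanishes on it.

**Degrees $\ell\ge4$.** Suppose $O=I$ on $\mathcal P_{\ell-1}$. Let $T_n:\mathcal H_{\ell-2}\to\mathcal H_\ell$ represent $q_n^\rho$. It involves only degrees $p\le2\ell-2$, where $\rho'=\rho$. Hence $O_\ell T_n=T_n$, and $O_\ell=I$ provided that
$$F_\ell:=\det\sum_nT_nT_n^{\mathsf T}\ne0.$$
We show that $F_\ell\ne0$ for some distribution with at most five views.

We use a standard fact: for subspaces $U,U'\subset\mathcal H_\ell$ and almost every rotation $R$,
$$\dim(U+RU')=\min(\dim U+\dim U',\,2\ell+1).\tag{A.2}$$
To see this, complexify. The raising operator has a single invariant subspace in each dimension, so its flow takes $U$ in the limit to a span of highest weights. Likewise, the lowering flow takes $U'$ to a span of lowest weights. These limits are in general position, and $\mathsf{SO}(3)$ is Zariski dense in its complexification.

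Let $U_{\ell,n}(u)\subset\mathcal H_\ell$ be the harmonics of order $\pm n$ about $u$. For $n\le\ell-2$ with $n\equiv\ell$, the view $u$ contributes to $T_n$ an operator that maps $U_{\ell-2,n}(u)$ isomorphically onto $U_{\ell,n}(u)$ and kills its orthogonal complement. So if the spaces $U_{\ell-2,n}(u_j)$ are independent, the range of $T_n$ is $\sum_jU_{\ell,n}(u_j)$. For one view, the sum of the $U_{\ell,n}(u)$ over these $n$ has dimension $\ell-1$.

For $\ell\ge5$, three generic views suffice by (A.2), because $6\le2\ell-3$ and $3(\ell-1)\ge2\ell+1$.

For $\ell=4$, take five generic views. For all positive weights, the range of $T_0$ is $\sum_{j\le5}U_{4,0}(u_j)$. At the weights $(\frac12,\frac12,0,0,0)$, the range of $T_2$ is $U_{4,2}(u_1)+U_{4,2}(u_2)$. By (A.2), these spaces together have dimension $3+3+1+1+1=9$. Hence $F_4\neq0$ for nearby positive weights. This proves (a).

For (b), each $F_\ell$ is analytic in the directions and weights. For $\ell\ge4$, we have just shown that it is not identically zero. The same holds for $F_3$, because mixtures of $15$ suitable views fill an open subset of the $14$-dimensional space $\mathcal H_2\oplus\mathcal H_4$. ∎

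## B Proofs for Section 3

### B.1 Proof of Lemma 3.2

By linearity and countability, it suffices to treat a fixed $n$ and a fixed unit vector $v\in\mathcal H_\ell$. Let $b$ range over the positive integers with $b\ge\ell$ and $b\equiv\ell$. Write $z_b=g_bv+y_b$ with $y_b\perp v$. The $g_b$ are standard Gaussians independent of the $y_b$. Define
$$W_B=\sum_{b\le B}\frac{g_b^2}{b},\qquad\zeta_B=\frac1{W_B}\sum_{b\le B}\frac{g_b}{b}z_b,\qquad N_B=\zeta_B-v=\frac1{W_B}\sum_{b\le B}\frac{g_b}{b}y_b.$$
The series $\sum(g_b^2-1)/b$ converges almost surely, so $W_B/\log B\to1/2$.

Condition on $(g_b)$. By (2.4), $\mathbb E|c_ny_b(R)|^2\le Cb$. Hence $c_nN_B(R)$ is a centered Gaussian with
$$\mathbb E|c_nN_B(R)|^2\le C/W_B\quad\text{for every }R.$$
It follows that $q_n^\sigma(N_B,N_B)\to0$ in probability, and almost surely along a subsequence.

The function $c_nN_B$ is a trigonometric polynomial of degree at most $B$ in each Euler angle. By Bernstein's inequality, its supremum is at most twice its maximum on a grid of $CB^3$ points. A union bound and the Borel–Cantelli lemma give, almost surely for all large $B$,
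$$\|c_nN_B\|_\infty\le C\sqrt{\log B/W_B}.$$
The right side is bounded. ∎

## C Proofs for Section 4

For odd $m$, let $\mathsf T_m$ be the Chebyshev polynomial, and put
$$k_m(t)=\Big(\frac{\mathsf T_m(t)}{mt}\Big)^2,\qquad\chi_m(x)=\prod_{j}\big(1-k_m(x\cdot u_j)\big).$$
Since $\mathsf T_m(\sin\varphi)=\pm\sin m\varphi$, we have $k_m(0)=1$ and $0\le k_m(t)\le\min(1,(mt)^{-2})$ on $[-1,1]$. So $\chi_m$ is an even polynomial of degree at most $2Jm$ that vanishes on the circles $u_j^\perp$. It satisfies
$$0\le\chi_m\le1,\qquad\|1-\chi_m\|_{L^3}\le Cm^{-1/3}.\tag{C.1}$$
Also, $k_m(t/m)\to(\sin t/t)^2$ locally uniformly. Hence for each $\epsilon>0$ and all large $m$, we have $1-k_m(t)\ge c(\epsilon)>0$ whenever $m|t|\ge\epsilon$.

### C.1 Proof of Lemma 4.2

**Removing the low degrees.** This step works for any fixed $\eta$. Choose an odd $m\in[\eta b/(4J),\eta b/(2J)]$.

For $g\in\mathcal P_b$, the integral of $g^2$ over a circle $\{x\cdot u=t\}$ with $|t|\le1/2$ is at most $C(\|g\|^2+\|g\|\|\nabla g\|)\le Cb\|g\|^2$. So for small fixed $\epsilon$, the $J$ strips $\{|x\cdot u_j|<\epsilon/b\}$ carry at most half of $\|g\|^2$. Outside these strips, $\chi_m\ge c$. Therefore $\int\chi_mg^2\,d\sigma\ge c\|g\|^2$.

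Let $\Pi$ project onto the even degrees at most $(1-\eta)b$. We have shown that $\Pi\chi_m\Pi\succeq c$ on the range of $\Pi$. Put
$$y'=y-\chi_m(\Pi\chi_m\Pi)^{-1}\Pi y.$$
Then $y-y'\in K_b$, the function $y'$ has degrees only in $I_b$, and $\|y'\|\le C\|y\|$.

**Removing the components in $E=\bigoplus_{\ell\in I_b}E_{b,\ell}$.** Put $\omega(x)=\prod_j(x\cdot u_j)$. Let $Q$ project onto the degrees $\ell$ for which both $\ell-J$ and $\ell+J$ lie in $I_b$, and set $M=\omega Q\omega$. Then:

- $0\preceq M\preceq I$;
- the range of $M$ lies in $K_b$ and has degrees only in $I_b$;
- $\Pi_\ell M\Pi_{\ell'}=0$ when $|\ell-\ell'|>2J$.

The addition theorem and the identity $\frac12\int_{-1}^1P_kP_JP_{k+J}=\beta_k\beta_J/\big((2k+2J+1)\beta_{k+J}\big)$ give
$$\|\Pi_{k+J}\,\omega\,\Pi_k\|_F^2=(2k+1)\frac{\beta_k\beta_J}{\beta_{k+J}}\|\Pi_J\omega\|^2\ge(2k+1)\beta_J\|\Pi_J\omega\|^2.$$
Here $\Pi_J\omega\ne0$, since $|x|^2$ does not divide $\omega$. For large $b$ and each $\ell\in I_b$, the projection $Q$ retains at least one of the degrees $\ell\pm J$. Thus
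$$\tau_\ell:=\frac{\operatorname{tr}(\Pi_\ell M\Pi_\ell)}{2\ell+1}\ge\tau:=\tfrac12\beta_J\|\Pi_J\omega\|^2>0,$$
and $\tau$ does not depend on $\eta$.

The $E_{b,\ell}$ are independent, uniformly random subspaces of dimension at most $\eta b$. Represent them as ranges of independent Haar isometries $U_\ell$. Fix unit vectors $x,x'$. The variable $\langle U_\ell x,MU_\ell x\rangle$ has mean $\tau_\ell$, and for $\ell\ne\ell'$ the variable $\langle U_\ell x,MU_{\ell'}x'\rangle$ has mean $0$. By concentration on the sphere, each deviates from its mean by more than $\epsilon$ with probability at most $2e^{-c\epsilon^2b}$.

Take a union bound over $\frac14$-nets and over $\ell,\ell'$. Except with probability $2b^29^{2\eta b}e^{-c\epsilon^2b}$, every block $U_\ell^{\mathsf T}MU_{\ell'}$ is within $2\epsilon$ of $\delta_{\ell\ell'}\tau_\ell I$ in operator norm. Each block row has at most $2J+1$ nonzero blocks. Choose $\epsilon=\tau/(8J+4)$, and then choose $\eta$ small. With probability at least $1-e^{-cb}$, we get $\Pi_EM\Pi_E\succeq\tau/2$ on $E$, where $\Pi_E$ projects onto $E$. Then
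$$h=y'-M(\Pi_EM\Pi_E)^{-1}\Pi_Ey'$$
has the required properties. ∎

### C.2 Proof of Lemma 4.3

We use Sogge's inequality [13]: $\|f\|_{L^6}\le C(1+\ell)^{1/6}\|f\|$ for $f\in\mathcal H_\ell$. Choose an odd $m\in[b^{3/4}/(4J),b^{3/4}/(2J)]$. If $f\in\mathcal H_\ell$ and $\ell\le b-b^{3/4}$, then $\chi_mf\in K_b$. Hölder's inequality and (C.1) give
$$\operatorname{dist}(f,K_b)\le\|1-\chi_m\|_{L^3}\|f\|_{L^6}\le Cb^{-1/4+1/6}\|f\|=Cb^{-1/12}\|f\|.$$
For larger $\ell$, use $\operatorname{dist}(f,K_b)\le\|f\|$. The expectation in the lemma equals $\sum_e\operatorname{dist}(Xe,K_b)^2$, where $e$ runs over an orthonormal basis of $V_b$ made of spherical harmonics. Applying the two bounds to each $Xe$ proves the claim. ∎

### C.3 Proof of Lemma 4.4

Put $O_{(i)}=\Gamma_1\cdots\Gamma_i$ and $O=O_{(k)}$. Later rotations fix $\xi_i$, so $O_{(i)}\xi_i=O\xi_i$. Also,
$$\Gamma_i-I=\alpha_i\xi_i^{\mathsf T}-(\Gamma_i\xi_i)\alpha_i^{\mathsf T}+\Delta_i,\qquad\|\Delta_i\|_F\le C\|\alpha_i\|^2.$$
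Telescoping gives
$$O-I=\sum_i(O_{(i-1)}\alpha_i)\xi_i^{\mathsf T}-\sum_i(O\xi_i)\alpha_i^{\mathsf T}+\sum_iO_{(i-1)}\Delta_i .$$
Both $(\xi_i)$ and $(O\xi_i)$ are orthonormal, so each of the first two sums has Frobenius norm $(\sum\|\alpha_i\|^2)^{1/2}$. The third has norm at most $C\sum\|\alpha_i\|^2$. ∎

## D Proofs for Section 5

### D.1 Proof of Lemma 5.2

Fix a unit vector $t$ and $g\in K$. Let $Y$ be the part of $\sum t_by_b$ in the odd degrees $\ell\in[B/2,B]$. It is a standard Gaussian vector, independent of the remaining part. Conditionally on that part, the norm to be bounded is
$$N(Y)=\big\|[v,Y]_1+g'\big\|_{L^1(\mu)}$$
for a fixed function $g'$.

The law of $c_1Y(R)$ is rotation invariant in $\mathbb C$. So by (2.4), $[v,Y]_1(u)$ is a centered Gaussian with variance at least $cB|c_1v|^2$. Using the symmetry of $Y$, the boundedness of $c_1v$ and the hypothesis on $\mu$, we get
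$$\mathbb EN(Y)\ge\mathbb E\|[v,Y]_1\|_{L^1(\mu)}\ge c\sqrt B\int|c_1v|\,\mu\,d\sigma\ge3c_0\sqrt B$$
for an absolute $c_0>0$. By (2.3), the Lipschitz constant of $N$ is at most $C\|\mu\|_\infty^{1/2}B^{-1/2}\le CB^{-7/16}$. Gaussian concentration gives
$$\mathbb P\big(N(Y)<2c_0\sqrt B\big)\le2\exp(-cB^{15/8}).\tag{D.1}$$

Except with probability $e^{-cB^2}$, all the $z_b$ with $B<b<2B$ have norm at most $10B$. In that case $\|\sum t_bG_b\|_{L^1(\mu)}\le B^3\|t\|_2$ for all $t$. For unit $t$, the desired inequality is then automatic when $\|g\|_{L^1(\mu)}>2B^3$.

For the remaining pairs, take a $B^{-3}$-net of the unit vectors $t$ and a $1$-net of the $L^1(\mu)$-ball of radius $2B^3$ in $K$. There are at most $\exp(CB\log B)$ pairs of net points, so (D.1) allows a union bound. Passing to the nets changes the norm by at most $2\le c_0\sqrt B$. Homogeneity completes the proof. ∎

### D.2 Proof of Lemma 5.3

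Let $F$ be the polynomial, and fix $h$ with $F(h)\ne0$. Wherever the $G_b$ with $b<p$ are linearly independent, the orthogonal projection $Q(z)$ onto $\Lambda_p$ is a rational function of $z=(z_b)_{b<p}$. It suffices to find one such $z$ with $F(Q(z)h)\ne0$.

For each odd $b<p$, the space $\mathcal H_b\cap v^\perp$ has dimension at least two. Choose a nonzero $z_b$ in it with $\langle h,[v,z_b]_1\rangle=0$. The resulting $G_b$ have distinct degrees, so they are independent. Moreover $h\in\Lambda_p$, so $F(Q(z)h)=F(h)\neq0$. ∎
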